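**A NOTE ON THE EXACT LOCAL ASYMPTOTICALLY MINIMAX RISK FOR ESTIMATING A SIMPLE OR MULTIPLE CROSSING POINT IN A DIAGNOSTIC MARKER PROBLEM**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two positive densities of Hölder smoothness $s\ge1$ cross once, at a zero of their difference of odd order $k\le s$. Over Hölder neighborhoods that shrink slowly in the supremum norm, the minimax risk for estimating the crossing point is shown to converge to the value of a Gaussian white noise problem. This holds for every bounded continuous subconvex loss, with or without a monotone likelihood ratio. (For $k=s$ we require a piecewise continuous $k$th derivative and a small radius.) If $k<s$, or if the radius tends to zero, a formula is given for the limiting minimax one-sided error probability. The least favorable crossings then come from Chebyshev and Legendre polynomials. For $s=1$ and a fixed small radius, the tail of this probability is found up to a factor $1+o(1)$.

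**Keywords.** Chebyshev polynomial, cube root asymptotics, Hölder continuity, optimal recovery, Youden index.

## 1. Introduction

Suppose that a continuous marker has distribution function $F$ and density $f$ among healthy subjects, and distribution function $G$ and density $g$ among diseased ones. A subject is declared diseased when the marker exceeds a cutoff $x$. The index of Youden (1950) rates this rule by $F(x)-G(x)$. Write $\Delta=g-f$, and assume that on a given interval $(a_0,b_0)$

**(A1)** $f$ and $g$ are continuous, $\Delta<0$ on $(a_0,\theta)$ and $\Delta>0$ on $(\theta,b_0)$.

The crossing point $\theta$ is then the best cutoff in that interval. It is to be estimated from independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$, where $m/n\to\lambda\in(0,\infty)$. The empirical distribution functions are $F_m$ and $G_n$.

Let $s\ge1$, let $q$ be the largest integer less than $s$, and put $\beta=s-q$. Define

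$$[w]_I=\sup_{x\ne y\in I}|x-y|^{-\beta}\,|w^{(q)}(x)-w^{(q)}(y)|,\qquad [w]=[w]_{\mathbb R}.$$

We work near a fixed pair $(F_0,G_0)$, called the center. It satisfies (A1) with $\theta=0$, and also

**(A2)** $[f_0]_I$ and $[g_0]_I$ are finite for an open interval $I$ containing $0$, and $f_0(0)>0$.

**(A3)** For an odd integer $k\le s$ we have $\Delta_0(0)=\dots=\Delta_0^{(k-1)}(0)=0$. The derivative $\Delta_0^{(k)}$ is continuous on a punctured neighborhood of $0$, with limits $k!\,a^\pm>0$ at $0^\pm$.

Put $a=\min(a^+,a^-)$. If $k<s$, the continuity is automatic and $a^+=a^-$.

Hsieh and Turnbull (1993) treat $k=1$, with smoothness index $\gamma=s+1$. They prove that the local minimax risk on the scale $n^{-s/(2s+1)}$ has a positive lower limit, which they do not evaluate. Merkl and Mohammadi (2007) study continuously differentiable densities with random labels. They show that, in the worst case over any open set, the error exceeds $c\,|\log(11\alpha)|^{1/3}n^{-1/3}$ with limiting probability at least $\alpha$, for small $\alpha$. They do not identify the best $c$, and their upper bound keeps the distribution fixed as $n\to\infty$. Feng, Ning and Zhao (2019) obtain minimax rates, up to a logarithm, for thresholds that depend on many covariates. All of these results concern simple crossings and leave the constants open.

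In the next section we determine the limit of the minimax risk for every $k$ allowed by (A3), over neighborhoods that shrink slowly in the supremum norm. At a fixed Hölder radius, small if $k=s$, the rate is $n^{-s/(k(2s+1))}$. Section 3 evaluates the minimax one-sided error probability when $k<s$ or the radius tends to zero. It also gives the exact tail when $s=1$ and the radius is fixed and small.

The exponent of the rate is the one suggested by work on kernel estimates of zeros (Müller, 1985) and on margin conditions (Audibert and Tsybakov, 2007). Our contribution is the exact risk. Several of the tools are borrowed. Limit experiments and discretized preliminary estimates follow Le Cam (1986), and local white noise approximations for densities appear in Low (1992). The one-sided criterion is that of Huber (1968). The optimal kernels, and their optimality for linear functionals, come from Donoho (1994a,b) and Armstrong and Kolesár (2018). The two polynomial extremal problems go back to Chebyshev.

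For $k=1<s$ the answer is the one that linearizing $\theta$ would suggest. At a multiple crossing there is no linearization, and the shape $ax^k$ of the center is in general not the hardest one nearby. One consequence of Theorem 2 below is that, in its setting, a monotone likelihood ratio brings no gain for $k=1$, while for $k=3$ it is worth a factor $4^{2+1/s}$ in sample size.

## 2. The exact minimax risk

Let $I=(-\varepsilon,\varepsilon)$ and $\|F\|=\sum_{j=0}^{q+1}\sup_I|F^{(j)}|+[F']_I$. Let $V(\delta,\eta)$ consist of the pairs that satisfy (A1) and

$$\max(\|F-F_0\|,\|G-G_0\|)<\delta,\qquad \sup_I\max(|f-f_0|,|g-g_0|)<\eta .$$

For $\eta=\delta$ the second condition is redundant, and we have the neighborhoods of Hsieh and Turnbull. Fix sequences with

$$\delta_n\to\delta\in[0,\infty),\qquad \eta_n\to0,\qquad n^c\min(\delta_n,\eta_n)\to\infty\ \text{ for all } c>0,\qquad 2\delta<k!\,a\ \text{ if } k=s. \tag{1}$$

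Put $V_n=V(\delta_n,\eta_n)$, and let $V_n^\uparrow$ be the subset on which $g/f$ is nondecreasing on $I$. Throughout, $\varepsilon$ is fixed and sufficiently small, depending on the center and on $\delta$. Estimators may be randomized, and may use the center and the radii. Derivatives of Lipschitz functions are understood almost everywhere.

The bandwidth, the noise level and the scale of the estimation error are

$$h=(n\delta_n^2)^{-1/(2s+1)},\qquad \tau=\delta_nh^s=(nh)^{-1/2},\qquad r=\tau^{1/k}.$$

Let $\rho=\lim r/h$. Thus $\rho=0$ if $k<s$, and $\rho=\delta^{1/k}$ if $k=s$.

In the limit problem one observes, on $\mathbb R$,

$$dZ_1=u\,dx+\sigma_1\,dW_1,\qquad dZ_2=v\,dx+\sigma_2\,dW_2,\qquad \sigma_1^2=f_0(0)/\lambda,\quad \sigma_2^2=f_0(0). \tag{2}$$

Here $W_1,W_2$ are independent two-sided Brownian motions, and $u,v$ are compactly supported $C^1$ functions with $[u],[v]<1$.

Let $\mathcal P$ be the set of $P\in C^{k-1}(\mathbb R)$ such that, for some $b\in[-\infty,\infty]$, $P^{(k)}=k!\,a^-$ to the left of $b$ and $P^{(k)}=k!\,a^+$ to the right of $b$. When $a^+=a^-$ these are the polynomials with leading term $ay^k$. Call $(u,v)$ *regular* for $P$ if

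$$D(y)=P(y)+v(\rho y)-u(\rho y)$$

has only one zero $\vartheta$, and $D'$ has a positive lower bound near $\vartheta$. Call it *monotone* if $D'$ has a positive lower bound on $\mathbb R$. For $k=1$ every pair is monotone, by (1).

Let $R(\ell)$ be the supremum of the Bayes risk for estimating $\vartheta$ from (2) with loss $\ell(T-\vartheta)$. The supremum is over $P\in\mathcal P$ and over finitely supported priors on pairs regular for $P$. Define $R^\uparrow(\ell)$ in the same way with monotone pairs.

**Theorem 1.** *Assume (A1)–(A3) and (1). Let $\ell\not\equiv0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, with $\ell(0)=0$. Then*

$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{(F,G)\in V_n}E\,\ell\big((T_n-\theta)/r\big)=R(\ell).$$

*The same holds with $V_n^\uparrow$ and $R^\uparrow(\ell)$, and $R(\ell)\ge R^\uparrow(\ell)>0$.*

Take $k=1$ and $\delta_n=\delta$ small. If the center lies in the class of Hsieh and Turnbull, so do the alternatives constructed in Step 3 below. Also, every nontrivial subconvex loss dominates a loss of the above kind. Theorem 1 therefore contains their theorem for $\gamma>2$, and for $\gamma=2$ under the one-sided continuity in (A3). The choice $\eta_n=\delta_n\to0$ gives the exact limit over their own neighborhoods.

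**Proof.** Uniformly on $V_n$ we have $\theta\to0$, because $\eta_n\to0$. For large $n$ we also have

$$\Delta^{(k)}\ge c_0>0\ \text{ on } I,\qquad\text{and}\qquad \sup_I|\Delta^{(k)}-\Delta_0^{(k)}|\to0\ \text{ if }\rho=0. \tag{3}$$

For $k<s$ this follows from the Arzelà–Ascoli theorem. For $k=s$ it follows from $|\Delta^{(k)}-\Delta_0^{(k)}|\le2\delta_n$.

*Step 1. A preliminary estimator.* Let $K_1,K_2$ be compactly supported Lipschitz kernels with $\int K_iQ=Q(0)$ for all polynomials $Q$ of degree at most $q$. Put

$$\hat\Delta(x)=\Delta_0(x)+\frac1h\int K_2\Big(\frac{z-x}h\Big)d(G_n-G_0)(z)-\frac1h\int K_1\Big(\frac{z-x}h\Big)d(F_m-F_0)(z),$$

and let $e=\hat\Delta-\Delta$. The usual bias and variance bounds give, uniformly on $V_n$ and for $|x|\le\varepsilon/2$,

$$E\,e(x)^2+h^2E\,e'(x)^2\le C\tau^2. \tag{4}$$

Let $\tilde\theta$ be the smallest minimizer of $\int_0^x\hat\Delta$ over $|x|\le\varepsilon/2$.

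By (3), the $k$th difference of $\Delta$ with step $y>0$ is at least $c_0y^k$. Integrating over the starting point gives $\int_J|\Delta|\ge c|J|^{k+1}$ for every interval $J\subset I$. If $J$ has endpoints $\theta$ and $\tilde\theta$, then (A1) and the definition of $\tilde\theta$ give $\int_J|e|\ge\int_J|\Delta|$. Markov's inequality now yields $\Pr(y<|\tilde\theta-\theta|\le2y)\le C\tau y^{-k}$. Summing over $y=2^jMr$, $j\ge0$, we obtain

$$\sup_{V_n}\Pr(|\tilde\theta-\theta|>Mr)\le CM^{-k}. \tag{5}$$

*Step 2. Convergence of Bayes risks.* Take $N$ sequences $(f_{in},g_{in})$ in $V_n$ and points $x_n\to0$. Suppose that, uniformly for $|y|\le L$,

$$\tau^{-1}(f_{in}-f_{1n})(x_n+hy)\to(u_i-u_1)(y),\qquad \tau^{-1}(g_{in}-g_{1n})(x_n+hy)\to(v_i-v_1)(y).$$

Outside the window $|x-x_n|\le Lh$, suppose either that the density ratios are $1+O(\tau h)$, or that observations are censored, that is, recorded only as "outside".

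Let $1+\phi_i$ be the likelihood ratio of one $X$ observation under $i$ against $1$. Under the first pair, $E\phi_i=0$ and $\sup|\phi_i|=O(\tau)$. Since $n\tau^2h=1$,

$$mE\phi_i\phi_j\to\sigma_1^{-2}\int_{-L}^L(u_i-u_1)(u_j-u_1),$$

the outside contributing $O(h)$. The $Y$ sample is treated in the same way. Expanding the logarithm and applying the central limit theorem shows that the likelihood ratios $\Lambda_{in}$ of the data converge jointly in law to those of (2) observed on $[-L,L]$. They are uniformly integrable, since they and their limits have mean one.

For a prior $\pi_n$ and targets $\vartheta_{in}$, the Bayes risk is $E\inf_t\sum_i\pi_{in}\Lambda_{in}\ell(t-\vartheta_{in})$. It therefore converges to the Gaussian Bayes risk whenever $\pi_n$ and the $\vartheta_{in}$ converge. The least sum of error probabilities in testing between two of the pairs converges for the same reason.

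*Step 3. The lower bound.* Fix $P\in\mathcal P$ and finitely many regular pairs $(u_i,v_i)$, with functions $D_i$ and zeros $\vartheta_i$. An infinite $b$ can be replaced by a sufficiently distant finite one without affecting the zeros, regularity or monotonicity. After a translation we may thus assume $b=0$. Then $P(y)=a^\pm y^k+Q(y)$ for $\pm y\ge0$, where $Q$ is a polynomial of degree less than $k$.

Let $\chi_1$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\phi$ be a smooth density supported in $[\varepsilon/2,3\varepsilon/4]$. Define

$$\begin{aligned}f_{in}(x)&=f_0(x)+\tau u_i(x/h)-c_{in}\phi(x),\\ g_{in}(x)&=g_0(x)+\tau Q(x/r)\chi_1(4x/\varepsilon)+\tau v_i(x/h)-c'_{in}\phi(x).\end{aligned}$$

The constants $c_{in},c'_{in}$ make the integrals equal to one. They are $O(r)$, and they vary with $i$ by $O(\tau h)$.

The polynomial $\tau Q(x/r)$ has coefficients $O(r)$, and $r=o(\min(\delta_n,\eta_n))$ by (1). The distances to the center in $\|\cdot\|$ are therefore at most $\delta_n([u_i]+o(1))$ and $\delta_n([v_i]+o(1))$. The densities change by $o(\eta_n)$. Hence both inequalities defining $V_n$ hold for large $n$.

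We next check (A1) for $\Delta_{in}=g_{in}-f_{in}$. Fix a large $B>\max|\vartheta_i|$. On $|y|\le B$, the function $\tau^{-1}\Delta_{in}(ry)$ and its derivative converge uniformly to $D_i$ and $D_i'$. So it has exactly one zero there, and that zero tends to $\vartheta_i$. For $Br\le|x|<\varepsilon$ and large $n$,

$$\Delta_{in}'(x)\ge c_1x^{k-1},\qquad |\Delta_{in}(x)|\le C_1|x|^k, \tag{6}$$

where $c_1,C_1>0$ depend only on the center and $\delta$. Indeed, the added terms are $(O(1/B)+o(1))|x|^k$. Their derivative is $(O(1/B)+o(1))x^{k-1}$ if $k\ge3$. If $k=1$, it is at most $2\rho+o(1)$ in absolute value, and $2\rho<a$. Nothing is changed outside $I$, so (A1) holds. Step 2, with the supremum taken over $P$ and the prior, gives the lower bound $R(\ell)$.

For monotone pairs we must also verify $\Delta_{in}'\ge\Delta_{in}f_{in}'/f_{in}$ on $I$. For large $n$, $|f_{in}'/f_{in}|$ is bounded by a constant depending only on the center and $\delta$. On $|x|\le Br$ we have $\Delta_{in}'\ge c\tau/r$ and $\Delta_{in}=O(\tau)$, which suffices. On the rest of $I$ the inequality follows from (6), as $\varepsilon$ is small. This gives the lower bound $R^\uparrow(\ell)$ over $V_n^\uparrow$.

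To see that $R^\uparrow(\ell)>0$, take $P$ with $\inf P'>0$, $u=0$ and $v=\pm A\chi_1(\cdot/L)$. If first $A$ and then $L$ is large, both pairs are monotone and their zeros are as far apart as we please. Their laws in (2) are equivalent, so the Bayes risk is positive.

*Step 4. An auxiliary function.* Given $M$ and $\zeta>0$, there is a smooth compactly supported $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/\zeta,1/\zeta]$, such that

$$[\chi w]\le1+\zeta/2\quad\text{whenever } [w]\le1 \text{ and } \max_{j\le q}|w^{(j)}(0)|\le M. \tag{7}$$

Take $\chi(y)=H^{-1}\sum_{j=H}^{2H-1}\chi_1(2^{-j}y)$ for a large integer $H$. Then $|\chi^{(i)}(y)|\le CH^{-1}(1+|y|)^{-i}$ for $1\le i\le q+1$, while $|w^{(j)}(y)|\le C(1+|y|)^{s-j}$ for $j\le q$. By Leibniz's rule, $(\chi w)^{(q)}-\chi w^{(q)}$ has derivative bounded by $CH^{-1}(1+|y|)^{\beta-1}$. It is therefore $\beta$-Hölder with constant $C/H$. Moreover, for $|x|\le|y|$,

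$$|w^{(q)}(x)|\,|\chi(y)-\chi(x)|\le \frac CH(1+|x|)^\beta\log\Big(1+\frac{|y-x|}{1+|x|}\Big)\le\frac{C'}H|y-x|^\beta .$$

Hence $[\chi w]\le1+O(1/H)$, which proves (7).

*Step 5. The upper bound: localization.* Steps 5 and 6 apply equally to $V_n^\uparrow$ and $R^\uparrow$. Suppose that two further independent training sets are available, each about $\nu$ times as large as the given one. We construct an estimator with maximal risk at most $R(\ell)+\nu\sup\ell+o(1)$.

This is enough. Splitting the actual samples in the proportions $1:\nu:\nu$ leaves $\lambda$ and $\rho$ unchanged, and multiplies $r$ by a factor that tends to $1$ as $\nu\to0$. Also $\sup_x|\ell(cx)-\ell(x)|\to0$ as $c\to1$.

Compute $\tilde\theta$ from the first extra set, and round it to a multiple $x_n$ of $r$. From the second, form kernel estimates with bandwidth $h$ of $(f-f_0)^{(j)}(x_n)$ and $(g-g_0)^{(j)}(x_n)$, for $j\le q$. Their errors are uniformly $O_P(\tau h^{-j})$. Round them to multiples of $\tau h^{-j}$, and let $S_1,S_2$ be the resulting Taylor polynomials of degree at most $q$. Set

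$$u(y)=\frac{(f-f_0-S_1)(x_n+hy)}\tau,\qquad v(y)=\frac{(g-g_0-S_2)(x_n+hy)}\tau,\qquad \vartheta=\frac{\theta-x_n}r .$$

On their domains, $u$ and $v$ have seminorm at most $1$. By (5) there is an $M$ such that, with probability at least $1-\nu$ uniformly on $V_n$,

$$|\vartheta|\le M,\qquad |u^{(j)}(0)|\le M,\qquad |v^{(j)}(0)|\le M\qquad(j\le q). \tag{8}$$

For each of the countably many values of $(x_n,S_1,S_2)$, let $\Theta_n$ be the set of pairs in $V_n$ that satisfy (8). Apply to the main samples an estimator whose maximal risk over $\Theta_n$ is within $1/n$ of minimax.

It remains to show that the minimax risk over $\Theta_n$ has upper limit at most $R(\ell)$, for every deterministic sequence of values with $\Theta_n\ne\emptyset$. For such a sequence $x_n\to0$. We pass to a subsequence along which the upper limit is attained, and take further subsequences as needed.

Write

$$\tau^{-1}\Delta(x_n+ry)=P_n(y)+(v-u)(yr/h),\qquad P_n(y)=\tau^{-1}(\Delta_0+S_2-S_1)(x_n+ry). \tag{9}$$

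If $k=s$, then $(S_2-S_1)^{(k)}=0$. If $k<s$, any member of $\Theta_n$ gives

$$(S_2-S_1)^{(k)}(x)=(\Delta-\Delta_0)^{(k)}(x)-(r/h)^k(v-u)^{(k)}((x-x_n)/h),$$

which tends to zero uniformly on $|x-x_n|\le h$ by (3) and (8). We may assume $-x_n/r\to b\in[-\infty,\infty]$. Then $P_n^{(k)}$ is locally bounded, and tends to $k!\,a^-$ on the left of $b$ and to $k!\,a^+$ on the right.

Suppose first that $\max_{j<k}|P_n^{(j)}(0)|\to\infty$. After division by this maximum, (9) converges along a subsequence to a nonzero polynomial. The convergence is locally uniform in $y$ and uniform over $\Theta_n$. The polynomial is nonpositive to the left, and nonnegative to the right, of any limit point of the values $\vartheta$. A nonzero polynomial has at most one such point. So a constant estimator has maximal risk tending to zero.

In the remaining case we may assume that $P_n\to P\in\mathcal P$ locally uniformly.

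*Step 6. The upper bound: passage to the limit.* Fix a small $\zeta>0$. Take $\chi$ from (7), with support in $[-L,L]$, and censor the observations outside $|x-x_n|\le Lh$.

For two members of $\Theta_n$, the squared Hellinger distance between the laws of the censored samples is at most a constant times the squared $L^2[-L,L]$ distance between their pairs $(u,v)$. By (8), the triples $(u,v,\vartheta)$ lie in a fixed compact subset of $C[-L,L]^2\times\mathbb R$. Hence $\Theta_n$ contains $N$ members, with $N$ independent of $n$, over which the censored minimax risk is within $\zeta$ of that over $\Theta_n$. By the minimax theorem for finite parameter sets, their minimax risk is the Bayes risk of some prior $\pi_n$.

Along a subsequence, $\pi_n\to\pi$ and the $N$ triples converge to limits $(u_i,v_i,\vartheta_i)$, locally uniformly on $\mathbb R$. These limits satisfy (8) and $[u_i],[v_i]\le1$. By Step 2, the upper limit in question is at most $\mathcal B+\zeta$, where $\mathcal B$ is the Bayes risk of $\pi$ in (2) observed on $[-L,L]$.

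By (9), $D_i=P+(v_i-u_i)(\rho\,\cdot)$ is nonpositive to the left of $\vartheta_i$ and nonnegative to the right. In the case of $V_n^\uparrow$ it is nondecreasing, because $\Delta/f$ is nondecreasing and $f(x_n+ry)\to f_0(0)$.

The limits need not be compactly supported or regular, so we modify them. Put $\tilde P(y)=P(y)+\sqrt\zeta\,y$ if $k\ge3$, and $\tilde P=P$ if $k=1$. Put

$$\tilde u_i=(1-\zeta)\chi u_i,\qquad \tilde v_i=(1-\zeta)\chi v_i+z_i\chi_1(\zeta^{3/4}\,\cdot),$$

where $z_i=O(\sqrt\zeta)$ is chosen so that the corresponding function $\tilde D_i$ vanishes at $\vartheta_i$. Here and below the constants do not depend on $i$ or $\zeta$. The last term has seminorm $O(\zeta^{1/2+3s/4})=o(\zeta)$ and $L^2$ norm $O(\zeta^{1/8})$. By (7), $[\tilde u_i],[\tilde v_i]<1$ for small $\zeta$.

For $k=1$ the new pairs are monotone. If $s=1$ we also mollify them to make them $C^1$, which changes the zeros and the Bayes risk arbitrarily little.

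For $k\ge3$ we have $\tilde D_i^{(k)}\ge k!\,a-2\rho^k>0$, and the lower derivatives of $\tilde D_i$ at $0$ are bounded. Since $k$ is odd, Taylor's formula gives $\tilde D_i'\ge1$ outside some $[-B,B]$, with $B>M$ independent of $i$ and $\zeta$. On $[-B,B]$, the difference $\tilde D_i-D_i$ vanishes at $\vartheta_i$ and has derivative $\sqrt\zeta-O(\zeta)>0$. So the new pairs are regular for $\tilde P$, with zeros $\vartheta_i$. They are monotone if the $D_i$ are nondecreasing.

Finally, multiply $dZ_j$ by $(1-\zeta)\chi$ and add independent white noise of variance $\sigma_j^2(1-(1-\zeta)^2\chi^2)$. This uses only the observations on $[-L,L]$, and it produces (2) with drifts $(1-\zeta)\chi u_i$ and $(1-\zeta)\chi v_i$. Such a randomization cannot lower the Bayes risk. Adding the last term of $\tilde v_i$ changes each law by $O(\zeta^{1/8})$ in total variation. Thus $\mathcal B\le R(\ell)+O(\zeta^{1/8})$, and letting $\zeta\to0$ finishes the proof. ∎

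**Remark.** The restriction $k\le s$ cannot be removed. Suppose that $\Delta_0$ is infinitely differentiable near $0$ and that (A3) fails. By (A1), all derivatives of order at most $s$ then vanish at $0$. Keep $f=f_0$ and take

$$g_\pm=g_0+\{\zeta(x\mp3t/2)-\Delta_0(x)\}\,\chi_1(x/(2t))-c_\pm\phi(x),$$

with $c_\pm$ fixing the total mass. The term containing $\Delta_0$ has Hölder norm $O(t^{\lfloor s\rfloor+1-s})$. So, given $\delta,\eta>0$, both pairs lie in $V(\delta,\eta)$ for a small fixed $t$ and all small $\zeta>0$. They cross at $\pm3t/2$, and their laws merge as $\zeta\to0$. Hence $\sup_{V(\delta,\eta)}\Pr(|T_n-\theta|>t)\ge1/2$ for every estimator and every sample size.

## 3. The optimal error probabilities

For $t>0$ define

$$p_n(t)=\inf_{T_n}\sup_{V_n}\max\{\Pr(T_n-\theta>tr),\ \Pr(T_n-\theta<-tr)\},\qquad \bar p_n(t)=\inf_{T_n}\sup_{V_n}\Pr(|T_n-\theta|>tr).$$

Clearly $p_n\le\bar p_n\le2p_n$. We write $\Phi$ for the standard normal distribution function.

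We use one result from optimal recovery (Donoho, 1994b; Leonov, 1999): the minimum $\kappa$ of $\int w^2$, subject to $w(0)=1$ and $[w]\le1$, is attained by a compactly supported function $\psi$. For $s=1$, $\psi(x)=(1-|x|)_+$ and $\kappa=2/3$. Put

$$\sigma^2=f_0(0)\big(1+\lambda^{-s/(s+1)}\big)^{(s+1)/s},\qquad \mu(c)=\frac{\sqrt\kappa}\sigma\,c^{1+1/(2s)},$$

$$\omega_k=2^{1-k},\qquad \omega_k^\uparrow=2^{k-1}\binom{k-1}{(k-1)/2}^{-2}.$$

For $k=1,3,5$ these are $\omega_k=1,\frac14,\frac1{16}$ and $\omega_k^\uparrow=1,1,\frac49$.

**Theorem 2.** *Assume (A1)–(A3) and (1), and suppose that $k<s$ or $\delta_n\to0$. For $t>0$ let $\mu=\mu(a\omega_kt^k)$. Then*

$$\lim_{n\to\infty}p_n(t)=\Phi(-\mu),\qquad \limsup_{n\to\infty}\bar p_n(t)\le\Phi(-\mu)+\Phi\big(-(1+1/s)\mu\big).$$

*The same holds over $V_n^\uparrow$, with $\omega_k^\uparrow$ in place of $\omega_k$.*

**Proof.** Here $\rho=0$.

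*Step 1. Two extremal inequalities.* Let $w^{(k-1)}$ be Lipschitz on an interval of length $2t$, with $w^{(k)}\ge k!\,A>0$. We claim that, for $\zeta\ge0$,

$$\max w-\min w\ge2A\omega_kt^k,\qquad\text{and}\qquad \max w-\min w\ge2A\omega_k^\uparrow t^k-2\zeta t\quad\text{if } w'\ge-\zeta. \tag{10}$$

By scaling we may take the interval to be $[-1,1]$. Form the $k$th divided difference of $w$ at the $k+1$ extreme points of the Chebyshev polynomial $\mathcal T_k$. It is at least $A$. Its coefficients alternate in sign and sum to zero. Applying it to $\mathcal T_k$ shows that their absolute values sum to $2^{k-1}$. This gives the first inequality.

The second is immediate for $k=1$. In general, let $\mathcal L$ be the monic Legendre polynomial of degree $(k-1)/2$, so that $k\int_0^1\mathcal L^2=\omega_k^\uparrow$. For $k\ge3$, let $Q$ be the Hermite interpolant of $w'$ with double nodes at the zeros of $\mathcal L$. The remainder formula gives $w'-Q\ge kA\mathcal L^2$. Gaussian quadrature is exact for $Q$ and has positive weights summing to $2$, so $\int_{-1}^1Q\ge-2\zeta$. Integration proves the claim.

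*Step 2. The lower bound.* Suppose that two pairs are regular for the same $P$, that their zeros are more than $2t$ apart, and that

$$\sigma_1^{-2}\int(u_1-u_2)^2+\sigma_2^{-2}\int(v_1-v_2)^2=4z^2,\qquad z>0.$$

Consider the corresponding alternatives from Step 3 of the previous proof. Any estimate either exceeds the smaller crossing point by more than $tr$, or falls short of the larger by more than $tr$. Step 2 of that proof and the Neyman–Pearson lemma therefore give

$$\liminf p_n(t)\ge\Phi(-z). \tag{11}$$

For monotone pairs this holds over $V_n^\uparrow$. The functions used below have seminorm at most $1$. It is understood that they are multiplied by a factor increasing to $1$, and mollified if $s=1$, before (11) is applied.

For $c>0$ put $c_i=c(\sigma_i/\sigma)^{2s/(s+1)}$ and $b_i=c_i^{1/s}$, $i=1,2$. Then

$$c_1+c_2=c,\qquad c_i^{1+1/s}/\sigma_i^2=c^{1+1/s}/\sigma^2. \tag{12}$$

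The two pairs $\pm\big(-c_1\psi(\cdot/b_1),\,c_2\psi(\cdot/b_2)\big)$ have $D=P\pm c$, and $z=\mu(c)$ by (12).

Choose $P(y)=a\omega_kt^k\,\mathcal T_k(y/t)$, which lies in $\mathcal P$. If $c>a\omega_kt^k$, each of $P\pm c$ has a single real zero. These zeros are simple and lie on opposite sides of $[-t,t]$. Now apply (11) and let $c$ decrease to $a\omega_kt^k$.

For $V_n^\uparrow$, choose instead the odd polynomial with $P'(y)=ka\,t^{k-1}\mathcal L(y/t)^2$. It has $P(t)=a\omega_k^\uparrow t^k$. If $k\ge3$, add an arbitrarily small positive multiple of $y$. The pairs are then monotone, and the same argument applies.

*Step 3. The kernel.* By rescaling, $\int w^2\ge\kappa\,w(0)^{2+1/s}$ whenever $[w]\le1$ and $w(0)>0$. For $w\in L^2$ with $[w]\le1$, apply this to $\psi+\zeta(w-\psi)$ and differentiate at $\zeta=0^+$. Do the same for $-w$. With $K=2s\psi/((2s+1)\kappa)$, homogeneity gives

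$$\Big|\int Kw-w(0)\Big|\le\frac{[w]}{2s+1}.$$

By (7) this extends to every $w$ with finite seminorm. In particular $K$ reproduces polynomials of degree at most $q$. Only the seminorm on an interval containing the support of $K$ matters, since $w^{(q)}$ can be continued as a constant on each side.

Use the kernels $K_i=b_i^{-1}K(\cdot/b_i)$ in $\hat\Delta$, and consider any sequence of pairs in $V_n$. The mean of $e(\theta)/\tau$ is at most $c/(2s+1)$ in absolute value. After centering, $e(\theta)/\tau$ is asymptotically normal. By (12) the limiting variance is

$$\sum_i\frac{\sigma_i^2}{b_i}\int K^2=\Big(\frac{2s}{2s+1}\cdot\frac c{\mu(c)}\Big)^2. \tag{13}$$

*Step 4. The estimator.* Let $J$ be the closed interval with center $\tilde\theta$ and half-length $\sqrt{rh}$. Define

$$\theta_-=\sup\{x\in J:\hat\Delta(x)\le-c\tau\},\qquad \theta_+=\inf\{x\in J:\hat\Delta(x)\ge c\tau\},\qquad \theta^*=\tfrac12(\theta_-+\theta_+).$$

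An empty set gives the left endpoint of $J$ for $\theta_-$, and the right endpoint for $\theta_+$.

Since $r/h\to0$, (5) shows that $\theta\in J$ with probability tending to one. Integrating the bound on $e'$ in (4) over $|x-\theta|\le2\sqrt{rh}$ gives $\sup_J|e-e(\theta)|=o_P(\tau)$.

If $\theta_-<\theta_+$, then $|\hat\Delta|\le c\tau$ between these points. So $\Delta$ varies there by at most $2c\tau+o_P(\tau)$. By (3) and (10),

$$(a-o(1))\,\omega_k\big((\theta_+-\theta_-)/2\big)^k\le c\tau+o_P(\tau).$$

On $V_n^\uparrow$ we also have $\Delta'\ge\Delta f'/f\ge-O_P(\tau)$ between these points. As $|J|\to0$, the second part of (10) then allows $\omega_k^\uparrow$ in place of $\omega_k$.

Let $c<a\omega_kt^k$, or $c<a\omega_k^\uparrow t^k$ in the monotone case. Then $\theta_+-\theta_-\le2tr$ with probability tending to one. On this event, $\theta^*-\theta>tr$ forces $\theta_->\theta$. If $\theta\in J$, it follows from (A1) that $e(\theta_-)\le-c\tau$. Hence $e(\theta)\le-c\tau+o_P(\tau)$. Likewise $\theta^*-\theta<-tr$ forces $e(\theta)\ge c\tau-o_P(\tau)$.

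By (13) and the bound on the mean, each error probability has upper limit at most $\Phi(-\mu(c))$. The normal probability outside $(-c,c)$ increases with the absolute value of the mean. So the sum of the two has upper limit at most $\Phi(-\mu(c))+\Phi(-(1+1/s)\mu(c))$. Letting $c$ increase to its bound finishes the proof. ∎

A prescribed one-sided error probability below $1/2$ determines $c$. The resulting midpoint estimator $\theta^*$ has asymptotically the smallest possible error margin over both $V_n$ and $V_n^\uparrow$. It does not need to be told whether the likelihood ratio is monotone.

We turn to the cube root case with a fixed radius. There $r=(\delta/n)^{1/3}$ has the same order as $h$, and $\vartheta$ is not a function of $v(0)-u(0)$ alone.

**Theorem 3.** *Assume (A1)–(A3) and (1), with $s=k=1$ and $\delta_n=\delta\in(0,a/2)$. Let $A=a-2\delta$ and*

$$\Gamma=\min\Big\{\sum_{i=1}^2\sigma_i^{-2}\big(2\delta A_i^2+\tfrac23A_i^3\big):\ A_1,A_2\ge0,\ A_1+A_2=A\Big\}.$$

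*Then*

$$\Phi\big(-\sqrt{\Gamma t^3}\big)\le\liminf_{n\to\infty}p_n(t)\le\limsup_{n\to\infty}p_n(t)\le(1+o(1))\,\Phi\big(-\sqrt{\Gamma t^3}\big),$$

*where the lower bound holds for every $t>0$ and the $o(1)$ refers to $t\to\infty$.*

For $\lambda=1$, $\Gamma=(a-2\delta)^2(a+4\delta)/(6f_0(0))$. Since $p_n\le\bar p_n\le2p_n$, the smallest margin attainable with two-sided error probability $\alpha$ is asymptotic to $\{2\delta\log(1/\alpha)/(\Gamma n)\}^{1/3}$, as first $n\to\infty$ and then $\alpha\to0$. For the neighborhoods $V_n$, this supplies the exact constant in a bound of the Merkl–Mohammadi type, together with a matching uniform upper bound.

**Proof.** The minimizing $A_i$ are positive, and $\sigma_i^{-2}(2\delta A_i+A_i^2)$ has a common value $\Lambda$. Define the trapezoids

$$\psi_i(z)=\min\{A_it,\ (A_it+\delta t-|z|)_+\}.$$

Then $\int\psi_i=t^2\sigma_i^2\Lambda$ and $\sum_i\sigma_i^{-2}\int\psi_i^2=\Gamma t^3$.

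For the lower bound, choose a compactly supported $w$ with $[w]\le1$ that equals $-z$ on $|z|\le\delta t$ and is constant on each sloping side of the trapezoids. The pairs $u=-w\mp\psi_1$, $v=w\pm\psi_2$ have seminorms at most $1$. With $P(y)=ay$ they give $D(y)=A(y\pm t)$ on $|y|\le t$, so their zeros are $\mp t$. In (11) they have $z^2=\Gamma t^3$. Carry out this construction with $t'>t$, and let $t'$ decrease to $t$.

For the upper bound, use the estimator $\tilde\theta$ with $K_i=\psi_i/\int\psi_i$. Consider any sequence of pairs in $V_n$, and fix $M>t$. The functions $f-f_0$ and $g-g_0$ have Lipschitz constant at most $\delta$, and $\Delta(\theta)=0$. Hence, uniformly for $t\le y\le M$,

$$\tau^{-1}E\hat\Delta(\theta+ry)\ge ay-\sum_i\int K_i(z)|\delta y+z|\,dz-o(1)\ge\frac{t\Gamma}\Lambda+A(y-t)-o(1).$$

The last step uses $\int K_i(z)|\delta t+z|\,dz=\delta t+tA_i^3/(3\sigma_i^2\Lambda)$.

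The centered process $\tau^{-1}(\hat\Delta-E\hat\Delta)(\theta+ry)$ is tight in $C[t,M]$ by (4). By the central limit theorem it converges in law to

$$\xi(y)=\sigma_2\int K_2(z-\delta y)\,dW_2(z)-\sigma_1\int K_1(z-\delta y)\,dW_1(z).$$

This is a stationary Gaussian process with $C^1$ paths. It has $\operatorname{Var}\xi=\Gamma/(t\Lambda^2)$, and $\operatorname{Var}\xi'$ is a constant multiple of $t^{-3}$.

Put $U(y)=t\Gamma/\Lambda+A(y-t)+\xi(y)$, so that $\Pr(U(t)\le0)=\Phi(-\sqrt{\Gamma t^3})$. An interior minimizer $\tilde\theta$ is a zero of $\hat\Delta$. Using (5) and letting $M\to\infty$, we get

$$\limsup\Pr(\tilde\theta-\theta>tr)\le\Pr\big(U(y)\le0\text{ for some }y\ge t\big).$$

We bound the right side by the argument behind Rice's formula. Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\zeta,\infty)$. The indicator of the last event is at most

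$$\varphi(U(t))+\int_t^\infty|\varphi'(U(y))|\,(A+\xi'(y))_-\,dy .$$

By stationarity, $\xi(y)$ and $\xi'(y)$ are independent, and $\int_t^\infty E|\varphi'(U(y))|\,dy=E\varphi(U(t))/A$. Taking expectations and letting $\zeta\to0$ gives the bound

$$\Phi\big(-\sqrt{\Gamma t^3}\big)\,\big\{1+A^{-1}E(A+\xi'(0))_-\big\}.$$

The factor in braces tends to $1$ as $t\to\infty$. The event $\tilde\theta-\theta<-tr$ is treated symmetrically. ∎
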